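# Clustering Features on Average Instances: Nearly Tight Bounds for k-means in Random-Order Streams

Claude

*Autonomous unpublished manuscript*

BIRCH and BICO summarize a data stream by clustering features, which represent groups of points that can be merged but never split. The designers of BICO expected $O(k)$ features to give very good $k$-means solutions on average instances. We ask how many features are needed, when the points arrive in random order, so that some $k$-clustering of the groups is a $(1+\varepsilon)$-approximation.

For small $\varepsilon$ and $k\ge\varepsilon^{-11}$, we prove that $k^{\Omega(1/\varepsilon)}$ features are necessary in high dimension. This holds for every algorithm that never splits a group, even with randomization and unlimited additional memory. With fewer features, the algorithm also fails with constant probability on independent samples from a distribution that it knows.

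Conversely, if the stream length $n$ is known and running time is unrestricted, then $k^{O(\varepsilon^{-1}\log(1/\varepsilon))}\log n$ features suffice in every dimension, with probability $9/10$. Thus the exponent of $k$ is determined up to a factor $O(\log(1/\varepsilon))$.

## 1 Introduction

The $k$-means problem asks for a partition of a point set into $k$ clusters that minimizes the sum of squared distances to the cluster centroids. On a data stream, one can collect the points into small groups as they arrive and cluster the groups at the end. BIRCH [18] stores each group as a *clustering feature*, consisting of its size, its sum and its sum of squared norms. Adding two features merges their groups, but a feature does not contain enough information to split its group.

Fichtenberger, Gillé, Schmidt, Schwiegelshohn and Sohler [10] built BICO on this data structure. They state a worst-case bound of $O(k\log n\cdot\varepsilon^{-(d+2)})$ features for constant dimension $d$. Their implementation uses only $200k$ features, because they expect $O(k)$ to be enough on average instances.

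There are two standard ways to make "average" precise: the points arrive in random order, or they are independent samples from a distribution. In both, the expectation looks well founded. An algorithm can learn good centers from a short prefix and then keep one feature per center.

We show that this reasoning fails. A few far points use up some of the $k$ clusters, and their exact number is not known until the stream ends. The best partition of the remaining data can depend so strongly on that number that no small set of features is prepared for all outcomes.

**Related Work.** Clustering with irrevocable merges was introduced by Charikar, Chekuri, Feder and Motwani [6]. For $k$-median in adversarial order, deterministic algorithms with exactly $k$ groups have ratio $\Omega(k)$ [8], while $O(k)$ groups allow a constant ratio [12]. For $k$-means, a constant ratio is achieved with $O(k\log n)$ groups [5, 7]. Ackerman and Dasgupta [1] show that recovering well-separated clusters incrementally can require exponentially many extra clusters in adversarial order. They also show that far fewer suffice in random order if all clusters are large. Random order helps in online facility location [16] and no-substitution clustering [17] as well.

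For accuracy $1+\varepsilon$ in high dimension, Feldman, Schmidt and Sohler [9] and Barger and Feldman [3] construct $k^{\tilde O(1/\varepsilon^2)}$ groups offline. These preserve the cost of every set of $k$ centers. Coresets based on sampling have size polynomial in $k$, $1/\varepsilon$ and $\log n$, also in streams [9]. They provide good centers, but not a partition of the points that have passed. We know of no earlier superpolynomial lower bound for irrevocable merges in random order.

**Our Contribution.** We measure a set of features by the cheapest $k$-clustering that keeps every group together. This is a weak requirement: offline, $k$ features meet it without any error.

Theorem 5 shows that a random-order stream nevertheless requires $k^{\Omega(1/\varepsilon)}$ features, for small $\varepsilon$, $k\ge\varepsilon^{-11}$ and high dimension. So no bound of the form $f(\varepsilon)\cdot(k\log n)^{O(1)}$ is possible. In particular, with $O(k)$ features and large $k$, the ratio stays above an absolute constant greater than 1, whatever constant replaces 200. The lower bound in [10] concerns the insertion rule of BIRCH, whereas ours applies to every rule.

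Theorem 12 shows that the exponent is almost right. If $n$ is known, then $k^{O(\varepsilon^{-1}\log(1/\varepsilon))}\log n$ features suffice. The main step is an exchange lemma, which says roughly that rare points influence the dense part of the data only through the number of centers they leave to it.

Two limits should be kept in mind. The lower bound concerns the clustering represented by the features. It does not prevent an algorithm from finding good centers and reassigning the points in a second pass. The upper bound counts features and does not give a fast algorithm.

## 2 Preliminaries

**The k-means problem.** The input is a multiset $P$ of $n$ points in $\mathbb R^d$. We write $\operatorname{dist}(x,C)=\min_{c\in C}\|x-c\|$ and $\operatorname{cost}(P,C)=\sum_{x\in P}\operatorname{dist}(x,C)^2$. The minimum cost with at most $k$ centers is $OPT$. A group $G$ has centroid $\mu(G)$, and its *internal cost* is $\operatorname{cost}(G,\{\mu(G)\})$.

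**Definition 1.** A *merge-only algorithm with $m$ features* maintains a partition $\mathcal G$ of the points read so far. Each new point forms a new group. The algorithm then merges groups as it likes, leaving at most $m$. It may use randomness and any amount of additional memory, and it knows $n$, $k$ and $\varepsilon$. The *value* of the final partition is
$$\operatorname{val}(\mathcal G)=\min_{|C|\le k}\ \sum_{G\in\mathcal G}\ \min_{c\in C}\operatorname{cost}(G,\{c\}).$$

The value is the cost of the best $k$-clustering that splits no group, and it can be computed from the features alone. The insertion and rebuilding steps of BIRCH and BICO fit this definition.

**Lemma 2.** *Suppose the points are assigned to centers in $H$ at total cost $X$. Take disjoint groups of total internal cost $V$, and reassign each group to the center nearest to its centroid. The new cost is at most $(\sqrt X+2\sqrt V)^2$.*

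*Proof.* A point $x\in G$ is now at distance at most $\|x-\mu(G)\|+\operatorname{dist}(\mu(G),H)\le 2\|x-\mu(G)\|+\operatorname{dist}(x,H)$ from its center. Apply Minkowski's inequality. ∎

**Random order.** We generate a random order by giving the points independent uniform arrival times in $[0,1]$. The following two facts are used only for the upper bound.

**Fact 3** ([5], following [7])**.** *There is a merge-only algorithm that stores $O(k\log n)$ features and vectors and has the following property. On any stream of at most $n$ points, with probability tending to 1 as $n$ grows, its groups have total internal cost at most a constant times the optimal $k$-means cost of that stream.*

**Fact 4** (cf. [4])**.** *Let $x_1,\dots,x_N$ lie in a ball of radius $R$, and let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with mean $p$. With $S$ ranging over the nonempty sets of at most $k$ points in the ball,*
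$$\mathbb E\sup_S\Big|\sum_t(\xi_t/p-1)\operatorname{dist}(x_t,S)^2\Big|=O\big(kR^2\sqrt{N/p}\big).$$

Indeed, symmetrization reduces this to a Rademacher average over the $N'$ sampled points. For one center, expanding the square bounds that average by $O(R^2\sqrt{N'})$. Since $\min(f,g)=(f+g-|f-g|)/2$, the contraction inequality shows that $k$ centers lose a factor of at most $k$. Finally, $\mathbb E\sqrt{N'}\le\sqrt{pN}$.

## 3 The Lower Bound

The instance has three parts. *Label points* carry $s=\Theta(1/\varepsilon)$ independent labels each. *Chain points* ensure that a near-optimal clustering can make use of only one label, and that the number of available clusters decides which one. *Outliers* hide this number. Halfway through the stream, the algorithm would therefore have to separate the label points by most of their labels at once.

We encode a covering problem by sums of unit vectors, as in the hardness proof of Awasthi, Charikar, Krishnaswamy and Sinop [2].

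**The construction.** Let $\varepsilon\le c$ for a small absolute constant $c$, and let $k\ge\varepsilon^{-11}$. Put
$$s=\lfloor 10^{-4}/\varepsilon\rfloor,\qquad q=\lfloor\sqrt k/(100s)\rfloor .$$
In this section, $o(1)$ denotes a quantity that tends to 0 as $c\to0$. We have $q\ge k^{2/5}$ and $s^2/\sqrt q=o(1)$.

For $j=1,\dots,s$, take disjoint *blocks* of coordinates $A_j$, $X_j$ and $B_j$, of sizes $3q$, $2q$ and $q$. A *clause* is a set of blocks. Its points are all $0/1$-vectors with exactly one 1 in each of these blocks and none elsewhere. We use the following clauses.

| Clause | Range | Weight |
|---|---|---|
| $\{A_j\}$ | $j\le s$ | 200 |
| $\{X_j\}$ | $j\le s$ | 100 |
| $\{A_j,X_j,B_j\}$ | $j\le s$ | 200 |
| $\{A_j,B_{j+1}\}$ | $j<s$ | 100 |
| $\{X_1,\dots,X_s\}$ | | 1 |

The last clause gives the label points and the others give the chain points. The weight of a clause is spread evenly over its points, and $w(x)$ denotes the weight of $x$. We write $a\in x$ if $x$ has a 1 in coordinate $a$.

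Let $\sigma_i=s+2i-1$, and let $N$ be a scaling factor. An input has *type $i$* if it consists of

- $(1\pm s^{-2})Nw(x)$ copies of every chain point and label point $x$,
- at most $N$ copies of the origin, and
- $k-K$ distinct outliers, where $q\sigma_i\le K\le q(\sigma_i+10^{-4})$.

Outliers lie on one additional coordinate axis, at positive integer multiples of $100\sqrt{sN}$. The dimension is $6sq+1\le\sqrt k$.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for $0<\varepsilon\le c$, $k\ge\varepsilon^{-11}$ and $m\le k^{c/\varepsilon}$, in some dimension $d\le\sqrt k$.*

*(a) For every merge-only algorithm with $m$ features, there is an input of at most $k^{1/\varepsilon}$ points on which, in random order, $\operatorname{val}(\mathcal G)>(1+\varepsilon)OPT$ with probability at least $9/10$.*

*(b) For every even $n\ge k^{1/\varepsilon}$, there is a distribution such that, on $n$ independent samples from it, every merge-only algorithm with $m$ features has $\operatorname{val}(\mathcal G)>(1+\varepsilon)OPT$ with probability at least $c$.*

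**From clustering to covering.** Fix an input of type $i$. The *mass* $\nu(S)$ of a multiset $S$ of non-outliers is $|S|/N$. Three properties follow from the table:

- The total mass is $O(s)$, and every point has at most $s$ ones.
- The points containing two given distinct coordinates have mass at most $400/q^2$.
- The sum of the squared norms of the non-outliers is $NM$ with $M\le1200s$.

For a cluster $S$, let $d_a$ be the mass of its points that contain coordinate $a$. Choose a *top coordinate* of $S$ that maximizes $d_a$. A point is *hit* if it contains the top coordinate of its cluster.

**Lemma 6.** *If the non-outliers are partitioned into at most $K$ clusters and the hit points have mass $h$, then the cost is at least $N(M-h-o(1))$.*

*Proof.* The cost is $N(M-\sum_Sg(S))$, where $g(S)=\sum_ad_a^2/\nu(S)$. Fix $S$, and for $x\in S$ put
$$f(x)=\sum_{a\in x}d_a,\qquad e(x)=f(x)-\max_{a\in x}d_a,$$
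with $e(0)=0$. Then $\sum_ad_a^2=\frac1N\sum_{x\in S}f(x)$. Moreover,
$$e(x)^2\le e(x)f(x)\le f(x)^2-\sum_{a\in x}d_a^2=\sum_{a,b\in x,\ a\ne b}d_ad_b .$$
Summing over $S$ gives
$$\frac1N\sum_{x\in S}e(x)^2\le\frac{400}{q^2}\Big(\sum_ad_a\Big)^2\le\frac{400s^2\nu(S)^2}{q^2}.$$
By Cauchy–Schwarz, $g(S)\le\max_ad_a+20s\sqrt{\nu(S)}/q$. The first terms sum to $h$. There are at most $K\le3sq$ clusters, so a second use of Cauchy–Schwarz bounds the sum of the second terms by $O(s^2/\sqrt q)=o(1)$. ∎

**The chain.** Given a set $T$ of coordinates, let $a_j,x_j,b_j$ be the fractions of $A_j,X_j,B_j$ that lie in $T$, and let $y$ be the vector of these fractions. Then $|T|=q\sigma(y)$, where $\sigma(y)=\sum_j(3a_j+2x_j+b_j)$. The chain points with no coordinate in $T$ have weight
$$U(y)=100\sum_{j\le s}\Big(2(1-a_j)+(1-x_j)+2(1-a_j)(1-x_j)(1-b_j)\Big)+100\sum_{j<s}(1-a_j)(1-b_{j+1}).$$
Let $y^i$ select exactly the blocks $A_1,\dots,A_{i-1},X_i,B_{i+1},\dots,B_s$. Then $\sigma(y^i)=\sigma_i$.

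**Lemma 7.** *If $\sigma(y)\le\sigma_i+10^{-4}$, then $U(y)\ge U(y^i)-0.01$. If also $U(y)<U(y^i)+1$, then $\sum_{j\ne i}x_j\le0.06$.*

*Proof.* Select each block independently with the probability given by $y$. Let $Z_j$ be the number of selected blocks among $A_j,X_j,B_j$. Define the number of *defects* as
$$F=\sum_j|Z_j-1|+\#\{j<s:\text{neither }A_j\text{ nor }B_{j+1}\text{ is selected}\},$$
and let $\varphi=\mathbb EF$. Since $\mathbb E|Z_j-1|=a_j+x_j+b_j-1+2\Pr[Z_j=0]$, we have
$$U(y)=100\,(4s-\sigma(y)+\varphi).$$
The selection $y^i$ has no defect. Hence $U(y)-U(y^i)=100(\sigma_i-\sigma(y)+\varphi)$, which proves the first claim.

Under the second hypothesis, the same identity gives $\varphi\le0.02$ and $|\sigma(y)-\sigma_i|\le0.01$. Let $y^\circ$ be a nearest $0/1$-vector to $y$. Once two of the three blocks at position $j$ are decided, at most one decision for the third gives $Z_j=1$. Thus $\Pr[Z_j\ne1]\ge\min(v,1-v)$ for each $v\in\{a_j,x_j,b_j\}$, and so
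$$\|y-y^\circ\|_1\le3\varphi\le0.06 .$$
The random selection equals $y^\circ$ with probability at least $0.94$, and it has no defect with probability at least $0.98$. Therefore $y^\circ$ has no defect.

A selection without defects has one block per position, and every $X$ or $B$ is followed only by $B$'s. So it consists of $u$ blocks $A$, then at most one $X$, then blocks $B$. Its size $\sigma$ is $s+2u$ or $s+2u+1$, and the size determines the selection. Since $|\sigma(y^\circ)-\sigma_i|\le3\cdot0.06+0.01<1$, we get $y^\circ=y^i$. The second claim follows. ∎

**What the features remember.** Split the stream into an *early* and a *late* part, and let $\mathcal G_0$ be the partition after the early part. For $G\in\mathcal G_0$, let $z_j(G)$ be a coordinate of $X_j$ that is most frequent among the label points of $G$. Let $\gamma_j$ be the mass of the early label points that contain $z_j(G)$ for their own group $G$. We call label $j$ *lost* if $\gamma_j\le0.1$.

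**Lemma 8.** *If every label point $x$ occurs at most $2Nw(x)$ times in the early part and $|\mathcal G_0|\le k^{c/\varepsilon}$, then at least $0.95s$ labels are lost.*

*Proof.* Put $\alpha=10^{-3}$ and fix $G$. A uniformly random label point contains each $z_j(G)$ independently with probability $1/(2q)$. So it contains at least $\alpha s$ of them with probability at most $(e/(2\alpha q))^{\alpha s}\le q^{-3\alpha s/4}$.

For small $c$ there are at most $q^{\alpha s/2}$ groups. Hence the early label points that agree with their group in at least $\alpha s$ labels have mass at most $2q^{-\alpha s/4}=o(1)$. It follows that $\frac1s\sum_j\gamma_j\le2\alpha+o(1)\le0.005$. Markov's inequality completes the proof. ∎

**Lemma 9.** *Suppose that the input has type $i$, that label $i$ is lost, and that the late label points have mass at most $0.6$. Then $\operatorname{val}(\mathcal G)>(1+\varepsilon)OPT$.*

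*Proof.* Let $W$ be the total weight of the chain points. To bound $OPT$, place centers at the outliers, at the origin, and at the unit vectors of all but one of the $q\sigma_i$ coordinates selected by $y^i$. A non-outlier $x$ pays at most $\|x\|^2$, and at most $\|x\|^2-1$ if it contains one of these coordinates. The block $X_i$ covers every label point, and the omitted coordinate affects mass $O(1/q)$. Therefore
$$OPT/N\le M-(W-U(y^i)+1)+o(1),\qquad OPT\le1200sN .$$

Now take any $k$-clustering that splits no group. If an outlier shares its cluster with another point, the cost is at least $5000sN>2\,OPT$. Otherwise the non-outliers form at most $K$ clusters. Let $y$ describe their top coordinates, and let $\lambda\le1+o(1)$ be the mass of the hit label points. The hit chain points have mass at most $W-U(y)+o(1)$. By Lemma 6, the cost exceeds $OPT$ by at least
$$N\big(U(y)-U(y^i)+1-\lambda-o(1)\big).\tag{1}$$

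If $U(y)\ge U(y^i)+1$, then (1) is at least $0.2N$. Otherwise we bound $\lambda$ in three parts:

- Label points hit outside $X_i$ have mass at most $0.06+o(1)$, by Lemma 7.
- Early label points hit in $X_i$ have mass at most $\gamma_i\le0.1$, because each group of $\mathcal G_0$ lies in a single cluster.
- Late label points have mass at most $0.6$.

So $\lambda\le0.76+o(1)$, and by Lemma 7 the quantity (1) is again at least $0.2N$. The ratio is thus at least $1+1/(6000s)>1+\varepsilon$. ∎

**Hiding the type.** It remains to show that the type of the input is often the index of a lost label.

*Proof of Theorem 5(a).* Let $N=3(2q)^s$, so that all numbers $Nw(x)$ are integers. Choose $i\in\{1,\dots,s\}$ uniformly and put $K_i=q\sigma_i$. The input consists of exactly $Nw(x)$ copies of each $x$, of $k+K_i$ copies of the origin, and of a uniformly random set of $k-K_i$ among the first $k$ outlier positions. It has type $i$. Its size does not depend on $i$ and is at most $k^{1/\varepsilon}$.

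Call a point early if its arrival time is at most $1/2$. The distribution of the early stream depends on $i$ only through two independent counts. These are the number of outliers, which is $\operatorname{Bin}(k-K_i,\frac12)$, and the number of copies of the origin, which is $\operatorname{Bin}(k+K_i,\frac12)$.

The total variation distance between $\operatorname{Bin}(\ell,\frac12)$ and $\operatorname{Bin}(\ell+1,\frac12)$ is half the largest atom of the former, which is at most $1/(2\sqrt\ell)$. Here $\ell\ge k/2$ and $|K_i-K_1|\le2sq\le\sqrt k/50$. So the early streams for $i$ and for $1$ are at distance at most $0.03$.

Apply Lemma 8 to the early stream for index 1 and average over $i$. This shows that label $i$ is lost with probability at least $0.95-0.03$. By Chebyshev's inequality, the late label points have mass at most $0.6$ with probability $1-o(1)$. Hence Lemma 9 applies with probability at least $9/10$. By averaging, this holds for some fixed input. ∎

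*Proof of Theorem 5(b).* With probability $k/n$, a sample is uniform among the first $k^3$ outlier positions. Otherwise it is a chain or label point, chosen proportionally to $w$. Put $N=n/\sum_xw(x)$, and call the first $n/2$ samples early. With probability $1-o(1)$, the outliers are distinct, every $x$ occurs $(1\pm s^{-2})Nw(x)$ times, and the late label points have mass at most $0.6$. The last two statements follow from Chernoff bounds.

With probability at least $3/4$, the early part satisfies the hypothesis of Lemma 8 and contains $k/2\pm2\sqrt k$ outliers. Condition on such an early part and on $\mathcal G_0$.

The number of late outliers is $\operatorname{Bin}(n/2,k/n)$. By Stirling's formula, it takes each integer value in $k/2\pm3\sqrt k$ with probability $\Omega(1/\sqrt k)$. Let $K$ be $k$ minus the total number of outliers. Then $K$ takes each integer value in $[0,\sqrt k]$ with probability $\Omega(1/\sqrt k)$.

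The intervals $[q\sigma_i,q(\sigma_i+10^{-4})]$ of the lost labels are disjoint, lie in this range, and contain $\Omega(sq)=\Omega(\sqrt k)$ integers in total. So Lemma 9 applies with probability $\Omega(1)-o(1)\ge c$. ∎

The cost of a partition is a nonnegative combination of squared pairwise distances. Applying the Johnson–Lindenstrauss lemma [14] to the $k^{O(1/\varepsilon)}$ possible points therefore gives Theorem 5, with a smaller $c$, also in dimension $O(\varepsilon^{-3}\log k)$.

## 4 A Nearly Matching Algorithm

The algorithm keeps rare points as singletons. It groups the other points by the common refinement of $O(\varepsilon^{-1}\log(1/\varepsilon))$ Voronoi partitions, which it learns from a prefix. The difficulty is that an optimal center may serve points of both kinds, and we cannot afford even one additional center.

Let $k\ge2$ and $0<\varepsilon\le1/2$. The notation of Section 3 is no longer in use. Put
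$$\Lambda=12\sqrt k/\varepsilon,\qquad B=4\Lambda/\varepsilon,\qquad\delta=\varepsilon^2/(32k\Lambda^2).$$
Let $Q_1$ and $Q_2$ be the points with arrival times in $[0,\delta]$ and $(\delta,2\delta]$. Since the algorithm knows $n$, it can simulate these times. We may assume that $n$ exceeds the number of features allowed.

**Radii and zones.** We run the algorithm of Fact 3 on $Q_1$ and merge its groups optimally into at most $k$ groups. Let $A$ be their centroids, $w_a$ their sizes and $V$ their total internal cost. Put $L=V/\delta$ and
$$r(y)=\min_{a\in A}\Big(\|y-a\|+\sqrt{V/w_a}\Big).$$
Like the radius of Mettu and Plaxton [15], the function $r$ is 1-Lipschitz and is small where the data is dense. By its definition,
$$\sum_{x\in Q_1}r(x)^2\le2V+2kV\le4k\delta L.\tag{2}$$

Let $\theta^*=(\varepsilon/k)^{C_0}\sqrt{L/\log n}$ for a large constant $C_0$. Choose $u$ uniformly from $\{1,\dots,\lceil1/\varepsilon\rceil\}$, and set $\theta_j=B^{j-3u}\theta^*$ for $j=0,\dots,4$. A point $x$ is *inner* if $r(x)\le\theta_0$, in the *zone* if $\theta_0<r(x)\le\theta_3$, and *outer* otherwise. We write $I$, $Z$ and $O$ for these parts of $P$. The zones for different $u$ are disjoint. Define
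$$\Phi(S)=\operatorname{cost}(I,S)+8\operatorname{cost}(Z,S).$$

**Exchanging solutions.** Suppose $V>0$. Fix a cubic grid that has a point within distance $\sqrt{V/n}$ of every point of $\mathbb R^d$. A *candidate* is a set $S$ of at most $k$ grid points, all with $r\le\theta_4$, such that
$$\operatorname{dist}(y,S)\le\Lambda r(y)\quad\text{for all }y\in\mathbb R^d\text{ with }r(y)\le\theta_3 .\tag{3}$$
There are finitely many candidates. A candidate $S$ *replaces* a candidate $C$ if there is a set $H$ with $|H|\le|C|$ such that

1. $H$ contains every $s\in S$ with $r(s)\le\theta_1$ and every $c\in C$ with $r(c)>\theta_2$;
2. $\operatorname{dist}(c,H)\le2\Lambda r(c)$ for every $c\in C$ with $r(c)\le\theta_2$;
3. $\operatorname{dist}(x,H)\le2\operatorname{dist}(x,S)+2\operatorname{dist}(x,C)$ whenever $r(x)\le\theta_3$.

**Lemma 10.** *For any candidates $S$ and $C$, either $S$ replaces $C$ or $C$ replaces $S$.*

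*Proof.* Treat $S$ and $C$ as disjoint. Call a pair $(s,c)\in S\times C$ *forbidden* if one member has $r\le\theta_1$ and the other has $r>\theta_2$, and *allowed* otherwise. Scan the allowed pairs by increasing distance, and match a pair if both members are still unmatched.

A *part* is a matched pair or an unmatched center. It is *low* if it contains a center with $r\le\theta_1$. The construction is symmetric, so we may assume that the low parts contain at most as many centers of $S$ as of $C$. Let $H$ consist of the centers of $S$ in low parts and the centers of $C$ in the other parts. Then $|H|\le|C|$. Property 1 holds because no forbidden pair is matched.

Every matched pair has a member in $H$. If $(s,c)$ is allowed, then $s$ or $c$ is matched at distance at most $\|s-c\|$. Hence
$$\min\{\operatorname{dist}(s,H),\operatorname{dist}(c,H)\}\le\|s-c\|.\tag{4}$$

For property 2, let $s\in S$ be nearest to $c$. By (3), $\|s-c\|\le\Lambda r(c)$. The pair is allowed, because $r(c)\le\theta_2$, and $r(c)\le\theta_1$ implies $r(s)\le(1+\Lambda)\theta_1\le\theta_2$. Now (4) gives $\operatorname{dist}(c,H)\le2\Lambda r(c)$.

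Inequality (4) also holds for forbidden pairs. If $r(s)\le\theta_1$, then $s\in H$. If instead $r(c)\le\theta_1$ and $r(s)>\theta_2$, then $\operatorname{dist}(c,H)\le2\Lambda\theta_1\le\theta_2-\theta_1\le\|s-c\|$. Property 3 follows by applying (4) to the centers of $S$ and $C$ nearest to $x$. ∎

The relation need not be transitive, so a single candidate may not replace all others. We use a maximal lottery [11] instead.

**Corollary 11.** *Every nonempty family of candidates has a distribution on its members such that each fixed member is replaced by a random member with probability at least $1/2$.*

*Proof.* Give $(S,C)$ payoff $1$ if only $S$ replaces $C$, payoff $-1$ if only $C$ replaces $S$, and payoff $0$ if each replaces the other. This finite zero-sum game is skew-symmetric, so its value is 0. Against any $C$, an optimal strategy has nonnegative expected payoff, and so it receives $-1$ with probability at most $1/2$. ∎

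**The algorithm.** Ties between nearest centers are broken by a fixed rule. If $V=0$, steps 3 and 4 are skipped. If the number of features would exceed the bound of Theorem 12, the algorithm merges arbitrarily.

> **Algorithm 1: Features for a random-order stream**
>
> 1. Process $Q_1$ as above, and compute $A$, $r$ and $\theta_0,\dots,\theta_4$.
> 2. Group $Q_2$ by a new run of the algorithm of Fact 3.
> 3. Meanwhile, maintain a streaming coreset [9] for the inner points of $Q_2$ with weight 1 and its zone points with weight 8. Let $\hat\Phi(S)$ be its $(1\pm\varepsilon)$-estimate of the cost of $S$, multiplied by $(1-\delta)/\delta$.
> 4. Let $T_0$ be the minimum of $\hat\Phi$ over the candidates. Let $T_j=(1+\varepsilon)^jT_0$ for $0\le j\le J=\lceil\log_{1+\varepsilon}\varepsilon^{-2}\rceil$. For each $j$, draw seven candidates independently from the distribution of Corollary 11 for the family $\{S:\hat\Phi(S)\le T_j\}$.
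> 5. In the rest of the stream, keep zone points and outer points as singletons. Put two inner points in the same group exactly when they have the same nearest center in $A$ and in every drawn candidate.

A candidate exists: round $A$ to the grid and discard the centers with $r>\theta_4$.

**Theorem 12.** *Let $k\ge2$ and $0<\varepsilon\le1/2$, and let $n$ be known. There is a merge-only algorithm with $k^{O(\varepsilon^{-1}\log(1/\varepsilon))}\log n$ features such that, for any $n$ points in any dimension arriving in random order, $\operatorname{val}(\mathcal G)\le(1+\varepsilon)OPT$ with probability at least $9/10$. Between arrivals it stores only $\operatorname{poly}(k,1/\varepsilon,\log n)$ further vectors.*

**What the prefix reveals.** The next two lemmas use standard arguments for clustering from a sample [4, 13].

**Lemma 13.** *With probability at least $0.99$, we have $\sum_{x\in P}\min(r(x),\theta^*)^2\le73kL$ and $|P\setminus I|\le(k/\varepsilon)^{O(1/\varepsilon)}\log n$.*

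*Proof.* Consider the subsets $E$ of $P$ obtained by removing at most $k$ balls of a common radius centered at input points. There are at most $(n+1)^{k+1}$ of them. By a Chernoff bound, with probability $0.99$ every such set of size at least $N_0=O(k\log n/\delta)$ satisfies $|E\cap Q_1|\ge\delta|E|/2$. In particular, $Q_1$ is nonempty.

Let $R\ge0$. For each $a\in A$, choose a point $p_a\in Q_1$ with $\|p_a-a\|+\sqrt{V/w_a}\le R$, if there is one. Let $E$ be the set of points farther than $2R$ from all $p_a$. It contains every point with $r>3R$ and no point of $Q_1$ with $r\le R$. Therefore
$$\#\{x\in P:r(x)>3R\}\le\frac2\delta\,\#\{x\in Q_1:r(x)>R\}+N_0.\tag{5}$$
Integrating over $R$ and using (2) gives
$$\sum_{x\in P}\min(r(x),\theta^*)^2\le72kL+N_0(\theta^*)^2\le73kL .$$
If $V>0$, then $|P\setminus I|\le73kL/\theta_0^2$, which is the claimed bound. If $V=0$, use (5) with $R=0$. ∎

**Lemma 14.** *Condition on an outcome of step 1 with $V>0$ that satisfies Lemma 13. With probability at least $0.98$, every candidate satisfies $\hat\Phi(S)=(1\pm\varepsilon)(\Phi(S)\pm2\varepsilon^2L)$.*

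*Proof.* By (2) and (3), the points of $Q_1$ contribute at most $8\Lambda^2\cdot4k\delta L=\varepsilon^2L$ to $\Phi(S)$. Every other point lies in $Q_2$ independently with probability $p=\delta/(1-\delta)$.

Divide $(I\cup Z)\setminus Q_1$ into cells according to the weight, the center $a$ attaining $r(x)$, and the range $r(x)\in(R/2,R]$ with $R\in\{\theta_3,\theta_3/2,\dots\}$. The points of a cell and their nearest centers in any candidate lie within $2\Lambda R$ of $a$. By Lemma 13, the cell has $O(kL/R^2)$ points. Fact 4 thus bounds its expected maximal sampling error by $O(k\Lambda^2R\sqrt{kL/\delta})$.

There are at most $2k$ cells for each $R$. The expected maximal error of the whole sum is therefore $O(k^2\Lambda^2\theta^*\sqrt{kL/\delta})$, which is at most $\varepsilon^2L/100$ for large $C_0$. Apply Markov's inequality, and let the coreset fail with probability at most $0.01$. ∎

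**Proof of Theorem 12.** Steps 1 and 2 use $O(k\log n)$ features. Step 5 creates at most $k^{7(J+1)+1}$ groups of inner points, and Lemma 13 bounds the number of singletons. This gives the stated number of features. It remains to prove a ratio of $1+O(\varepsilon)$, since we can then rescale $\varepsilon$.

Let $C^*$ be optimal for $P$. With probability at least $0.97$, both runs of Fact 3 succeed and $\operatorname{cost}(Q_t,C^*)\le100\delta\,OPT$ for $t=1,2$. Assume this and the conclusion of Lemma 13, and also that of Lemma 14 if $V>0$. Using Lemma 2 for the merge in step 1, we see that the groups of $Q_1$ and $Q_2$ have total internal cost $O(\delta)OPT\le O(\varepsilon^2)OPT$. In particular, $L=O(OPT)$.

*Case 1: $kL\le\varepsilon^2OPT$.* This includes $V=0$. The points of an inner group of step 5 have a common nearest center in $A$. So these groups have total internal cost at most $\sum_{x\in I}r(x)^2\le73kL=O(\varepsilon^2)OPT$. Lemma 2 with $H=C^*$ finishes this case.

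From now on let $kL>\varepsilon^2OPT$. Round $C^*$ to the grid to obtain $C'$. Then $\operatorname{cost}(P,C')\le(\sqrt{OPT}+\sqrt V)^2=(1+O(\varepsilon))OPT$. For $a\in A$, Minkowski's inequality over the group of $a$ gives
$$\sqrt{w_a}\operatorname{dist}(a,C^*)\le\sqrt V+\sqrt{100\delta\,OPT}\le(1+10\sqrt k/\varepsilon)\sqrt V .$$
Hence $\operatorname{dist}(a,C')\le\Lambda\sqrt{V/w_a}$, and so $\operatorname{dist}(y,C')\le\Lambda r(y)$ for all $y$.

Let $C=\{c\in C':r(c)\le\theta_4\}$. If $r(y)\le\theta_3$, the center of $C'$ nearest to $y$ has $r\le(1+\Lambda)\theta_3\le\theta_4$ and thus belongs to $C$. So $C$ is a candidate, and $\Phi(C)=\Phi(C')=O(OPT)$.

*Case 2: $\hat\Phi(C)>T_J$.* Then $T_0\le\varepsilon^2\hat\Phi(C)=O(\varepsilon^2)OPT$. By Lemma 14, a candidate $S$ drawn for $j=0$ has $\operatorname{cost}(I,S)=O(\varepsilon^2)OPT$. This bounds the internal cost of the inner groups, and we finish as in Case 1.

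*Case 3: $\hat\Phi(C)\le T_J$.* Take the least $j$ with $\hat\Phi(C)\le T_j$, so that $T_j\le(1+\varepsilon)\hat\Phi(C)$. With probability at least $1-2^{-7}$, some candidate $S$ drawn for this $j$ replaces $C$. By Lemma 14,
$$\Phi(S)\le\Phi(C)+O(\varepsilon)OPT.\tag{6}$$
Let $H$ witness the replacement, and put $H'=H\cup(C'\setminus C)$. Then $|H'|\le k$. We assign the points to $H'$ as follows.

- An inner point goes to its nearest center in $S$. That center has $r\le(1+\Lambda)\theta_0\le\theta_1$, so it lies in $H$.
- A zone point $x$ goes to its nearest center in $H$. By property 3, it pays at most $8\operatorname{dist}(x,S)^2+8\operatorname{dist}(x,C')^2$.
- An outer point $x$ goes to its nearest center in $H'$. Let $c\in C'$ be nearest to $x$. If $r(c)>\theta_2$, then $c\in H'$. Otherwise $\|x-c\|\ge\theta_3-\theta_2\ge2\Lambda\theta_2/\varepsilon$, and property 2 gives $\operatorname{dist}(x,H')\le(1+\varepsilon)\|x-c\|$.

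By (6), the total cost is at most
$$\Phi(S)+8\operatorname{cost}(Z,C')+(1+\varepsilon)^2\operatorname{cost}(O,C')\le(1+O(\varepsilon))OPT+16\operatorname{cost}(Z,C').$$
Neither $r$ nor $C'$ depends on $u$, and the possible zones are disjoint. So $\operatorname{cost}(Z,C')\le100\varepsilon\operatorname{cost}(P,C')$ with probability at least $0.99$.

The assignment splits no group of step 5, because the points of an inner group have the same nearest center in $S$. Lemma 2 reassigns the groups of $Q_1$ and $Q_2$ as wholes, at the price of another factor $1+O(\varepsilon)$. The failure probabilities sum to less than $1/10$. ∎

**Remark.** We do not know whether the factor $\log(1/\varepsilon)$ in the exponent of Theorem 12 is necessary, nor the right bound for $k<\varepsilon^{-11}$. The constants in Theorem 5 are not optimized, and the distribution in part (b) depends on $n$. The theorem limits what can be guaranteed for random streams and does not conflict with the experiments in [10].
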